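# IS ONE EXCHANGE ENOUGH? A SHORT PROOF OF AVAILABLE-SPAN GATE FEASIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The available-span theorem of Anonymous (2026) describes all aggregate anchor designs that pass a spectral risk gate. It also shows that one design achieves both the minimum constraint rank and the maximum task utility. Its original proof represents nonpositive subspaces as graphs of contractions and extends those contractions. This note proves the whole theorem, singular cases included, without that machinery. Maximizing scalar parabolas identifies the passing designs. Exchanging one direction of a spectral subspace for the best task direction then gives the optimal design. Repeating the exchange covers task banks and shows that every feasible gradient pool has the same minimum rank.

## 1 INTRODUCTION

A provider choosing anchor constraints has two aims: use few constraints, and keep as much of a task direction as possible. Each aim alone has an easy solution. Once the directions that the pool cannot constrain are eliminated, a spectral subspace achieves the first and a single best vector achieves the second. The substance of the available-span theorem (Anonymous, 2026, Theorem 2) is that the aims are compatible. That theorem is the main result of the cited paper, called *the source* below.

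The source proves compatibility through the maximal-extension theorem of indefinite linear algebra. The two easy solutions can instead be combined directly. Keep the vectors of the spectral subspace that have no cross term with the best vector, and then adjoin that vector. The cut costs at most one dimension, and the new vector restores it.

Section 3 states the theorem and this exchange step, and Section 4 gives consequences. Appendix A contains the entire proof of the theorem. It uses only dimension counting, diagonalization of symmetric matrices, and the existence of a maximum on a compact set.

## 2 SETTING, QUANTITIES, AND PRIOR WORK

**Designs and the gate.** Fix a real matrix $G$ with $p$ columns, whose rows are the available gradients. Fix also a symmetric $p\times p$ matrix $\overline C$ and a threshold $\tau\ge0$. An *aggregate design* is a matrix $J=FG$. Its *free space* is $\ker J$, with orthogonal projector $P$. The design *passes the gate* if
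$$\kappa_{\overline C}(P):=\lambda_{\max}(P\overline CP)\le\tau .$$
Its utility for a task $d\ne0$ is $\|Pd\|/\|d\|$. The source's threshold is a square, so $\tau\ge0$ is no restriction.

**Safe vectors and subspaces.** For a symmetric matrix $X$, call a vector $v$ *$X$-safe* if $v^\top Xv\le0$. Call a subspace $X$-safe if all its vectors are. Write $n_+(X)$ for the number of positive eigenvalues, with multiplicity, and $X^\dagger$ for the Moore–Penrose inverse. A matrix with orthonormal columns also denotes its column space. Empty matrices are allowed.

**Schur complements.** The description of a Schur complement by partial optimization is classical (Anderson and Trapp, 1975; Boyd and Vandenberghe, 2004, Appendix A.5.5). So is the semidefiniteness test with a singular block (Albert, 1969). The elimination step below is that description written in an eigenbasis, and it is proved directly.

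**Extension and exchange.** The closest earlier argument is Appendix A of the source, the only previous proof of the theorem known to me. It uses the contraction method of indefinite linear algebra (Gohberg et al., 2005). I keep its rank and utility bounds, and its plan of placing a best vector in a largest safe subspace. Wang and Yao (2011) give explicit maximal extensions for the special form that defines monotone relations, proving maximality through the Brézis–Browder theorem. The cut-and-adjoin operation used here is borrowed from totally isotropic subspaces, where it appears as an axiom of polar spaces (Tits, 1974). The contribution is to apply it to safe subspaces, where it replaces the extension theorem.

## 3 FROM ONE EXCHANGE TO THE AVAILABLE-SPAN THEOREM

Let $S$ and $T$ be orthonormal bases of $\operatorname{row}(G)$ and $\ker G$. Set
$$q=\dim S,\qquad H=\overline C-\tau I,\qquad A=T^\top HT.$$
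When $A\preceq0$, let $E$ be an orthonormal basis of $\{s\in S:\ T^\top\overline Cs\perp\ker A\}$, and set
$$h=\dim E,\qquad M=E^\top HE-E^\top\overline CTA^\dagger T^\top\overline CE .$$
Let $b(M,e)$ be the largest value of $|e^\top v|$ over $M$-safe unit vectors, or zero if there are none. By scaling, both cases are covered by
$$b(M,e)=\max\{|e^\top v|:\ \|v\|\le1,\ v^\top Mv\le0\}. \tag{1}$$
The set in (1) is compact and contains zero, so a maximizer always exists.

**Theorem 1** (Available-span gate feasibility; Anonymous, 2026). *Some aggregate design passes the gate if and only if $A\preceq0$. In that case:*

*(a) The passing free spaces are precisely the spaces $T\oplus EV$ with $V^\top V=I$ and $V^\top MV\preceq0$.*

*(b) The least rank and the greatest utility among passing designs are*
$$k_S=q-h+n_+(M),\qquad B_S(d,\tau)=\frac{\sqrt{\|T^\top d\|^2+b(M,E^\top d)^2}}{\|d\|}. \tag{2}$$

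*(c) For every $d\neq0$, a single passing design attains both values.*

Part (a) comes from maximizing over the coordinates of $T$ separately (Appendix A.1). Parts (b) and (c) follow from one use of the next lemma (Appendix A.2).

**Lemma 2** (Exchange). *Let $X$ be symmetric, $N$ an $X$-safe subspace, and $v$ an $X$-safe vector. Put $N'=N$ if $v\in N$, and otherwise put*
$$N'=\{x\in N:\ v^\top Xx=0\}+\mathbb Rv. \tag{3}$$
*Then $N'$ is $X$-safe, contains $v$, and satisfies $\dim N'\ge\dim N$.*

**Boundary vectors need no separate treatment.** A tempting alternative is to split the whole space into $\mathbb Rv$ and its $X$-orthogonal complement, then apply the law of inertia. That splitting fails for nonzero $v$ with $v^\top Xv=0$, which is the case whenever the safety constraint is active. Formula (3) never divides by $v^\top Xv$, and it allows singular $X$.

For example, take $G=I_3$, $\overline C=\operatorname{diag}(2,0,0)$, $\tau=1$, and $d=(2,1,0)^\top$. Then $M=\operatorname{diag}(1,-1,-1)$. The best vector is $v=(1,1,0)^\top/\sqrt2$, and $v^\top Mv=0$. The exchange turns $\operatorname{span}(e_2,e_3)$ into $\operatorname{span}(v,e_3)$. The rank stays one, while $\|Pd\|$ rises from $1$ to $3/\sqrt2$.

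## 4 TASK BANKS, POOL-INDEPENDENT RANK, AND THE RISK GATE

The proof of Theorem 1 does not use this section.

**Repeated exchanges preserve every task at once.** The source also uses maximal extension to treat families of tasks. Lemma 2 recovers that conclusion and gives a shorter rank formula (Appendix B.1).

**Corollary 3** (Minimum rank without loss of utility). *Suppose $A\preceq0$. Every passing free space is contained in the free space of a passing design of rank $k_S$, so no task loses utility. Moreover,*
$$k_S=n_+(\overline C-\tau I).$$

The pool therefore affects feasibility and utility, but all feasible pools need the same rank: the number of eigenvalues of $\overline C$ above $\tau$. The source does not state this. As a matrix identity, it also follows from known block inertia formulas (see Tian, 2013, Lemma 1.7).

**The link to risk is also short.** Let $m_\Delta(x)$ be the margin after a displacement $\Delta$, and let $g(x)$ be its gradient at $\Delta=0$. For a protected distribution $\nu$ and a radius $\rho>0$, define
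$$R=\sup\{\nu(m_\Delta\le0):\ J\Delta=0,\ \|\Delta\|\le\rho\}.$$

**Proposition 4** (Risk gate). *Assume $\mathbb E_\nu gg^\top\preceq\overline C$ and $\nu(m_0\le\gamma)\le b_0$, where $\gamma>0$. Assume all margin Hessians have operator norm at most $L$ on the radius-$\rho$ ball. Put $a=\rho\sqrt{\kappa_{\overline C}(P)}$ and $r=L\rho^2/2$. If $r<\gamma$, then*
$$R\le b_0+\frac{a^2}{(\gamma-r)^2}. \tag{4}$$
*In all cases, $R\le\min\{1,\ b_0+(a+r)^2/\gamma^2\}$.*

The last bound is the source's Theorem 1. Subtracting the Taylor remainder before applying Markov's inequality removes the $L_2$ triangle inequality from its proof (Appendix B.2).

## 5 COMPARISON AND LIMITS

**What is simplified.** Theorem 1 has all the conclusions of the original and no added assumptions. Table 1 lists the steps that change. The main saving is in the second row.

Table 1: Steps in the two proofs.

| Goal | Source, Appendices A.1–A.2 | This note |
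|---|---|---|
| Passing family | Prove the coupling condition necessary, deduce a range inclusion, and verify a block identity with a pseudoinverse | Maximize $at^2+2ct$ in each coordinate |
| Joint attainment | Split into three sign blocks, rescale, represent safe subspaces by contractions, extend the contraction, and restore the null block | Impose one linear equation and adjoin one vector |

**What is not claimed.** The theorem belongs to the source, and the ingredients have the classical precedents named in Section 2. The gain is in the argument, and the resulting designs need not be new. Literal anchor selection, optimization over a task bank, and the source's separate calibration theorem are not treated.

## 6 CONCLUSION

Minimum rank and maximum utility are compatible because a safe subspace can take in any safe vector without losing dimension. Together with scalar maximization, this proves the full available-span theorem.

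## AI USE STATEMENT

An AI system wrote this note. The proofs have not been checked by a proof assistant.

## A THE AVAILABLE-SPAN THEOREM: COMPLETE PROOF

### A.1 FEASIBILITY AND THE PASSING FAMILY

As $F$ varies, $\operatorname{row}(FG)$ ranges over all subspaces of $S$. The free spaces are therefore the spaces $T\oplus U$ with $U$ a subspace of $S$, and the corresponding rank is $q-\dim U$.

Since $\tau\ge0$, a design passes exactly when $x^\top\overline Cx\le\tau\|x\|^2$ on its free space, that is, when the free space is $H$-safe. The smallest free space is $T$. Hence some design passes if and only if $A\preceq0$.

Assume $A\preceq0$. Neither $E$ nor $M$ depends on the orthonormal basis chosen for $T$, so take $A=\operatorname{diag}(a_i)$ with all $a_i\le0$. For $s\in S$, put $c=T^\top Hs=T^\top\overline Cs$. Then
$$(Tt+s)^\top H(Tt+s)=s^\top Hs+\sum_i\left(a_it_i^2+2c_it_i\right).$$
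This is bounded above in $t$ exactly when $c_i=0$ for every $i$ with $a_i=0$. By the definition of $E$, that means $s=Eu$ for some $u$. The maximum over $t$ is then
$$s^\top Hs-\sum_{a_i<0}\frac{c_i^2}{a_i}=u^\top Mu .$$
So $T\oplus U$ is $H$-safe if and only if $U=E\mathcal V$ for an $M$-safe subspace $\mathcal V\subseteq\mathbb R^h$. Taking an orthonormal basis $V$ of $\mathcal V$ gives (a). ∎

### A.2 THE EXCHANGE AND JOINT ATTAINMENT

**Proof of Lemma 2.** The case $v\in N$ is immediate. If $v\notin N$, the equation $v^\top Xx=0$ removes at most one dimension from $N$, and adjoining $v$ adds one. For $x\in N$ satisfying that equation and $\alpha\in\mathbb R$,
$$(x+\alpha v)^\top X(x+\alpha v)=x^\top Xx+\alpha^2\,v^\top Xv\le0. \qquad ∎$$

**Proof of (b) and (c).** Put $e=E^\top d$. A passing design with free space $T\oplus E\mathcal V$ has
$$\operatorname{rank}J=q-\dim\mathcal V,\qquad \|Pd\|^2=\|T^\top d\|^2+\max_{v\in\mathcal V,\ \|v\|\le1}(e^\top v)^2. \tag{5}$$
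The $M$-safe space $\mathcal V$ meets the span of the eigenvectors of $M$ with positive eigenvalues only at zero. Thus $\dim\mathcal V\le h-n_+(M)$, and the rank is at least $k_S$. By (1), the maximum in (5) is at most $b(M,e)^2$, so the utility is at most $B_S(d,\tau)$.

Now let $N$ be the span of the eigenvectors of $M$ with nonpositive eigenvalues. It is $M$-safe and has dimension $h-n_+(M)$. Let $v$ attain (1). Lemma 2 gives an $M$-safe space $\mathcal V$ that contains $v$ and has dimension at least $h-n_+(M)$. By (a), $T\oplus E\mathcal V$ is the free space of a passing design. By (5), this design has rank at most $k_S$ and utility at least $B_S(d,\tau)$. It therefore attains both bounds. ∎

## B CONSEQUENCES

### B.1 REPEATED EXCHANGE: PROOF OF COROLLARY 3

Let $W$ be a passing free space. Diagonalizing the form of $H$ on $W$ gives a basis $w_1,\dots,w_\ell$ of $H$-safe vectors with $w_i^\top Hw_j=0$ for $i\ne j$.

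Start from the span of the eigenvectors of $H$ with nonpositive eigenvalues. Apply Lemma 2 with $X=H$ to $w_1,\dots,w_\ell$ in turn. The step that inserts $w_j$ keeps each earlier $w_i$, because $w_j^\top Hw_i=0$. The final space is $H$-safe, contains $W$, and has dimension at least $p-n_+(H)$.

This space contains $T$, so it is a passing free space by Appendix A.1. No $H$-safe space has dimension above $p-n_+(H)$, by the intersection argument of Appendix A.2. Its design thus has the least possible rank, and that rank is $n_+(H)$. Enlarging a free space cannot decrease $\|Pd\|$ for any $d$. ∎

### B.2 THE RISK GATE: PROOF OF PROPOSITION 4

Suppose $r<\gamma$, and fix $\Delta$ with $J\Delta=0$ and $\|\Delta\|\le\rho$. Taylor's theorem gives $m_\Delta\ge m_0+g^\top\Delta-r$. Hence $m_0>\gamma$ and $m_\Delta\le0$ together force $|g^\top\Delta|>\gamma-r$. Also,
$$\mathbb E_\nu(g^\top\Delta)^2\le\Delta^\top\overline C\Delta\le a^2.$$
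Markov's inequality gives $\nu(m_\Delta\le0)\le b_0+a^2/(\gamma-r)^2$. Taking the supremum over $\Delta$ proves (4).

If $a+r\ge\gamma$, the final claim reduces to $R\le1$. Otherwise $r<\gamma$, and
$$(a+r)(\gamma-r)-a\gamma=r(\gamma-a-r)\ge0.$$
Thus $a/(\gamma-r)\le(a+r)/\gamma$, and the claim follows from (4). ∎
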